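# How Many LM Calls Does Constrained Sampling Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Adaptive Rejection Sampling (CARS) samples exactly from a language model (LM) conditioned on a hard constraint. Its expected number of LM calls was recently computed and shown to be optimal among rejection samplers that learn only from their own draws. We remove the restriction on the sampler, and the answer changes. We give an exact sampler, Run-Ahead, that never needs more calls than CARS and can need $D-1$ times fewer on sequences of length $D$. Its cost has a closed form that improves the CARS formula term by term. On every instance, its expected cost for $n$ samples is within a factor $\frac32+\frac1{2n}$ of that of *every* exact black-box sampler. Allowing total variation error $\delta<\frac12$ increases this factor by at most $(1-\sqrt{2\delta})^{-2}$. We also determine exactly the least expected number of calls that exact sampling needs on each instance.

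## 1 Introduction

Fuzzers and molecule generators need outputs that obey a grammar and keep the relative probabilities an LM gives them. Masking invalid tokens ensures the first property but not the second (Park et al., 2024). CARS (Parys et al., 2026) ensures both. It rejects invalid draws, and it excludes from later draws the invalid tokens at every prefix it has visited.

Anonymous (2026) computed its cost in *LM calls*, where one call generates one sequence. By their Theorem 3.1, the expected number of calls CARS rejects before its $n$-th valid sample is

$$\mathbb E\,\mathrm{Rej}_{\rm CARS}(n)=\sum_v b_v\,(1-\rho_v^n).\tag{1}$$

Here $v$ ranges over grammatical prefixes, $b_v$ is the probability of an invalid token after $v$, and $\rho_v^n$ is the probability that $v$ is still unvisited. Their Theorem A.4 shows that no rejection sampler that learns only along its own draws does better. It does not cover samplers that explore or change the proposal in other ways.

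Take the grammar of sums of binary digits, and suppose the LM writes `0++`. CARS learns nothing beyond the mistake. The same call could have been steered on to `0+1`, revealing a distribution that a later draw may need. This raises two questions. *(i)* **Speed:** how many calls can such steering save? *(ii)* **Scope:** can any other sampler, exact or approximate, save much more?

**Speed: how much can be saved over CARS?** CARS can pay a rejection at every *node* of the trie it visits. Run-Ahead returns the same samples and pays exactly one call per *leaf* (Theorem 3.1). Each term of (1) is replaced by one that is no larger and that tends to $0$, rather than to $b_v$, as $n$ grows.

**Scope: can any sampler do much better?** A call passes through at most one prefix of an antichain, so weighted antichains give lower bounds for all samplers. We show that Run-Ahead is within $\frac32+\frac1{2n}$ of the heaviest antichain, and that the lower bound survives approximation (Theorem 4.1). Conditioning the weights on the output gives the optimum exactly (Theorem 4.2).

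**Testing the bounds.** CARS can miss the optimum by a factor $D-1$. The constant $\frac32$ cannot be lowered for Run-Ahead, and no exact sampler is optimal on all instances at once (Section 5).

## 2 Rethinking LM calls through leaves and antichains

Let $\Sigma$ be a finite vocabulary and $\#$ an additional end marker. A constraint is a set $\mathcal L\subseteq\Sigma^*\#$ of at least two *valid* sequences, each of length at most $D$ including the marker. An LM $P$ specifies a next-token distribution at every prefix. Throughout, LMs give every valid sequence positive probability, as untruncated softmax models do. Put $Z=P(\mathcal L)$. Let $\pi$ be the law of $n$ independent draws from $P(\cdot\mid\mathcal L)$.

**The trie.** The proper prefixes of valid sequences form a finite tree $V$ with root $\varepsilon$. We write $\mathrm{ch}(v)$ for the children of $v$ in $V$. A token $a$ is *bad* at $v$ if $va\notin V\cup\mathcal L$, and $b_v<1$ is the conditional probability of a bad token at $v$. The *outcome* of a draw from $P$ is either a valid sequence or the symbol $\bot_v$, meaning that its first bad token came right after $v$.

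An *antichain* is a set $S\subseteq V$ in which no node is a prefix of another. Let $P(S)$ be the mass of the outcomes that pass through $S$. Split it into a valid part $Z(S)$ and an invalid part $B(S)$. Define

$$\xi(S)=\frac{P(S)}{Z-Z(S)}\in[0,\infty],\qquad \rho(S)=\frac1{1+\xi(S)}=\frac{Z-Z(S)}{Z+B(S)},\qquad h(x)=1-(1+x)^{-n}.$$

We identify $v$ with $\{v\}$ and write $\rho_v=\rho(v)$, as in (1).

**Samplers.** A *call* builds one sequence from left to right. At each prefix the sampler sees the whole next-token distribution, and then chooses the next token in any way it likes, or stops. This includes a draw of CARS, a masked draw, and the scoring of any chosen prefix.

A sampler $A$ knows $\mathcal L$ and $n$. It has unlimited memory, randomness and exact computation, but it learns about $P$ only through calls. It halts almost surely, after $\mathrm{Calls}_A$ calls, with an output $Y\in\mathcal L^n$. It is *$\delta$-accurate* if, for every LM, the law of $Y$ is within total variation distance $\delta$ of $\pi$. It is *exact* if $\delta=0$.

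Let $T_A\subseteq V$ be the set of nodes whose distributions $A$ has seen. This set is closed under prefixes, and

$$\mathrm{Calls}_A\ge |T_A\cap S|\quad\text{for every antichain }S.\tag{2}$$

**The shared stream.** We use the coupling of Anonymous (2026, Section 2 and Lemma A.1). Take an i.i.d. stream of outcomes from $P$, and skip each $\bot_v$ for which an earlier outcome passed through $v$. The remaining outcomes are the calls of a run of CARS.

Let $T_n\subseteq V$ be the nodes visited by the stream up to and including its $n$-th valid outcome. For a set $F$ of outcomes,

$$\Pr[\text{no outcome in $F$ up to and including the $n$-th valid one}]=\Big(\frac{P(\mathcal L\setminus F)}{P(\mathcal L\setminus F)+P(F)}\Big)^n.\tag{3}$$

Indeed, the event says that the first $n$ outcomes in $\mathcal L\cup F$ all lie outside $F$. In particular, for every antichain $S$,

$$\Pr[T_n\cap S\neq\emptyset]=1-\rho(S)^n=h(\xi(S)).\tag{4}$$

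## 3 Speed: how much can be saved over CARS?

Let the stream arrive in continuous time at rate $1$, and let $\tau(u)$ be the time of the first arrival through $u$. As in A\* sampling (Maddison et al., 2014), these times can be generated from the root downwards. Run-Ahead (RA) uses them to decide where a call should go after a mistake: it continues to *the child that the stream will visit first*. If any child will be needed, that one will.

**Algorithm 1** (Run-Ahead). Each `Exp(x)` is a fresh exponential variable of rate `x`.

```
Q ← {(ε, Exp(1))}
loop
    remove from Q the pair (u, t) with the least time t
    if u ∈ L then
        yield u;  insert (u, t + Exp(P(u))) into Q
    else
        start one LM call and steer it to u
        repeat
            read the next-token distribution at u
            for each token a that is not bad at u:  E[a] ← Exp(P(ua))
            with probability 1 − b_u:  subtract min E from every E[a]
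            for each token a that is not bad at u:  τ(ua) ← t + E[a]
            if u# ∈ L then insert (u#, τ(u#)) into Q
            if ch(u) is empty then end the call and leave the inner loop
            c ← the node of ch(u) with the least τ
            insert (c', τ(c')) into Q for every other c' in ch(u)
            (u, t) ← (c, τ(c))                  ▷ the same call continues
```

Call a leaf $v$ of $T_n$ *idle* if $v\#$ is not among the first $n$ outputs. Let $\mathrm{Idle}(n)$ be the number of idle leaves. They play the role that rejections play for CARS.

**Theorem 3.1** (Expected calls). *Run-Ahead is exact. It can be coupled with CARS so that both return the same samples and, almost surely for every $n$,*

$$\mathrm{Calls}_{\rm RA}=|\mathrm{leaves}(T_n)|\ \le\ \mathrm{Calls}_{\rm CARS}\ \le\ n+D\cdot\mathrm{Calls}_{\rm RA}.$$

*Moreover, $\mathrm{Calls}_{\rm RA}\le n+\mathrm{Idle}(n)$. With $\sigma_v=\dfrac{Z-Z(v)}{Z-Z(v)+(1-b_v)P(v)}$,*

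$$\mathbb E\,\mathrm{Calls}_{\rm RA}=\sum_{v\in V}\big(\rho(\mathrm{ch}(v))^n-\rho_v^n\big),\qquad \mathbb E\,\mathrm{Idle}(n)=\sum_{v\in V}\big(\sigma_v^n-\rho_v^n\big).$$

*For every $v$, we have $\sigma_v^n-\rho_v^n\le b_v(1-\rho_v^n)$.*

All proofs are in Appendix A. The last inequality compares the two samplers prefix by prefix. The bound $n+\mathrm{Idle}(n)$ charges a full call for every output, including repeated ones, so the gain is not just the reuse of cached outputs.

**Format constraints.** If all valid sequences pass through $v$, then $\sigma_v=\rho_v=0$. A mandatory opening of $k$ tokens can cost CARS almost $k$ rejections. It contributes nothing to $\mathrm{Idle}(n)$.

**The whole run.** Every $\sigma_v$ is below $1$, so $\mathbb E\,\mathrm{Idle}(n)\to0$, whereas (1) increases to $\sum_v b_v$. In Example 2.1 of Anonymous (2026), with sums of at most two digits, CARS rejects $2.9$ calls on average for $n=100$. There $\sigma_v\le0.94$ at the four deepest nodes and $\sigma_v<0.85$ at the other five. Hence $\mathbb E\,\mathrm{Idle}(100)<0.01$.

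## 4 Scope: can any sampler do much better?

Give each node the weight $r_v=1-\rho_v^n$, and let

$$M=\max_{S\text{ antichain}}\ \sum_{v\in S}r_v .$$

Since $r_\varepsilon=1$, we have $M\ge1$.

**Theorem 4.1** (Optimality against all samplers). *For every constraint, LM and $n$, every $0\le\delta<\frac12$, and every $\delta$-accurate sampler $A$,*

$$\mathbb E\,\mathrm{Calls}_{\rm RA}\le\Big(\frac32+\frac1{2n}\Big)M\qquad\text{and}\qquad \mathbb E\,\mathrm{Calls}_A\ge\big(1-\sqrt{2\delta}\big)^2M.$$

*Consequently,*

$$\mathbb E\,\mathrm{Calls}_{\rm RA}\ \le\ \frac{\frac32+\frac1{2n}}{(1-\sqrt{2\delta})^2}\ \mathbb E\,\mathrm{Calls}_A .$$

The factor does not depend on the vocabulary, the length, the grammar or $Z$. The competitor may explore, backtrack and resample. It may even be designed for the LM at hand, provided it stays accurate on the others.

The theorem also limits what approximation can save. For $n=100$, a sampler that guarantees joint error $0.005$ beats Run-Ahead by a factor of less than $1.86$ on every instance. This includes the global constraints for which Anonymous (2026) recommend approximate methods: a much larger saving there requires giving up such a guarantee. The range $\delta<\frac12$ cannot be extended in general. If $n=1$ and $|\mathcal L|=2$, a fair coin is $\frac12$-accurate and makes no calls.

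**The optimum itself.** Let $\mathrm{OPT}$ be the infimum of $\mathbb E\,\mathrm{Calls}_A$ on the given instance over all exact samplers $A$. For $y\in\mathcal L^n$, define

$$r_v^y=\begin{cases}1&\text{if some $y_i$ passes through }v,\\ h\big(B(v)/Z\big)&\text{otherwise,}\end{cases}\qquad W(y)=\max_{S\text{ antichain}}\sum_{v\in S}r_v^y .$$

**Theorem 4.2** (The exact cost of exact sampling). *For every constraint, LM and $n$,*

$$\mathrm{OPT}=\mathbb E_{Y\sim\pi}\,W(Y),$$

*and the infimum is attained.*

Given its output $y$, an exact sampler must have seen $v$ with probability at least $r_v^y$. The theorem says that these requirements, together with (2), are the only obstruction. The sampler that attains $\mathrm{OPT}$ is exact on all LMs but is tuned to one. Run-Ahead needs no advance knowledge of the LM.

## 5 The bounds against hard instances

**Proposition 5.1** (CARS can lose a factor of the length). *For all $D,K\ge2$ there is an instance on which, for every $n$, $\mathrm{Calls}_{\rm RA}\le K$ and $\mathbb E\,\mathrm{Rej}_{\rm CARS}(n)>(D-1)K$.*

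By Theorem 3.1, the factor $D-1$ cannot be replaced by $D$. Taking $K\gg n$ shows that the gap persists even if Run-Ahead is charged an extra call for every output.

**Proposition 5.2** (The constants). *Fix any $n$.*

*(a) The supremum of $\mathbb E\,\mathrm{Calls}_{\rm RA}/\mathrm{OPT}$ over instances is at least $\frac32$.*

*(b) There is a constraint for which every exact sampler $A$ has $\mathbb E\,\mathrm{Calls}_A>1.06\cdot\mathrm{OPT}$ on some LM.*

So the worst-case ratio of Run-Ahead tends to exactly $\frac32$ as $n\to\infty$, and some constant loss is unavoidable. We do not determine the best ratio that a single sampler can achieve. It lies between $1.06$ and $\frac32+\frac1{2n}$.

**What the cost measures.** Like (1), our results count generated sequences. An implementation of CARS may stop a call at its first mistake, while Run-Ahead completes the call. We therefore claim no saving in tokens or in wall-clock time. The lower bounds concern black-box samplers, and do not apply to methods that are accurate only for a special family of LMs.

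## 6 Related work

The closest work is Anonymous (2026), on the sampler of Parys et al. (2026). The stream coupling, the argument behind (3), and formula (1) are theirs. Run-Ahead lies outside the class covered by their optimality theorem. Stateful CARS (Shihab et al., 2026) shares exclusions between histories, and its authors claim no efficiency advantage over CARS. ASAp (Park et al., 2024) learns a trie from masked draws and is exact only in the limit. AdapTrack (Li et al., 2025) corrects masked decoding by backtracking. Botta et al. (2025) study the query complexity of generation with a prefix verifier.

The closest lower bound is due to Zhang (2026), for items whose weights lie in known intervals and samplers that must read the items they return. Zhang shows that cached rejection sampling minimizes the probability of touching each group of items among all exact samplers. It is thus optimal for costs that are nonnegative combinations of group indicators. Our Lemma A.3 adapts that bound, and its idea of raising unseen weights, to tries and approximate samplers. The number of calls is not a cost of this kind. The number of leaves of $T$ is $\sum_v(\mathbf 1[v\in T]-\mathbf 1[T\cap\mathrm{ch}(v)\ne\emptyset])$, which has negative coefficients, and calls must be placed before the trie is known. Proposition 5.2(b) shows that simultaneous optimality fails here.

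Top-down generation of arrival times comes from A\* sampling (Maddison et al., 2014; Maddison, 2016), and was applied to sequence models by Kool et al. (2019). Our contribution is to schedule calls along earliest children, past mistakes, and to compare the resulting cost with that of all samplers. The proofs use three other known tools: the single-crossing criterion for convex order (Karlin & Novikoff, 1963), pivotal rounding (Deville & Tillé, 1998; Srinivasan, 2001), and correction by a residual distribution, as in speculative decoding (Leviathan et al., 2023).

## Reproducibility statement

The paper contains no experiments. Appendix A proves all the results, taking only (1) and the stream description of CARS from earlier work. The proofs have not been machine-checked.

## AI use statement

The results and text of this paper were produced by an AI model.

## A Proofs

Throughout, "below $v$" includes $v$ itself.

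### A.1 Theorem 3.1

**The coupling.** Give each outcome $\omega$ an independent Poisson process of rate $P(\omega)$. In time order, the arrivals form an i.i.d. stream from $P$. Almost surely they have distinct times.

Call $u\in V\cup\mathcal L$ *fresh at $t$* if, given what has been revealed, the arrivals through $u$ consist of one at time $t$, with outcome law $P(\cdot\mid u)$, followed by independent Poisson processes on $(t,\infty)$ with the original rates. Given $\tau(\varepsilon)\sim\mathrm{Exp}(1)$, the root is fresh at $\tau(\varepsilon)$.

Suppose $u\in V$ is fresh at $t$, and reveal the next token of its first arrival.

- With probability $b_u$ the token is bad. Then the differences $\tau(ua)-t$, over the tokens $a$ that are not bad, are independent exponentials of rates $P(ua)$.
- Otherwise the token is $a$ with probability proportional to $P(ua)$. Then $\tau(ua)=t$, and the other differences are independent exponentials as before. By memorylessness, this is the law of $(E[a]-\min E)_a$.

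In both cases, given these times, each $ua$ is fresh at $\tau(ua)$, independently of the others. The two cases are the update in Algorithm 1. For a valid sequence $w$, the later gaps between arrivals are independent $\mathrm{Exp}(P(w))$ variables, again as in the algorithm. By induction down the tree, we may identify all the algorithm's times with those of the stream.

**Exactness.** At the start of each outer iteration, every valid sequence equals or extends exactly one entry of $Q$. The time of that entry is at most the time of the sequence's next arrival not yet output, with equality if the entry is the sequence itself. So each output is the earliest valid arrival not yet output. Each node of the finite set $V$ enters $Q$ at most once, so outputs continue forever. They are the valid outcomes of the stream in order, and hence are i.i.d. from $P(\cdot\mid\mathcal L)$.

**Calls are leaves.** Let $\theta$ be the time of the $n$-th valid arrival, so that $T_n=\{v:\tau(v)\le\theta\}$. Link each non-leaf node of $V$ to its earliest child. This partitions $V$ into downward chains. Each call processes one chain, when the top of that chain is removed from $Q$.

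The times removed from $Q$ are nondecreasing. So a chain processed before the $n$-th output has its top in $T_n$. Conversely, consider a chain still unprocessed at that output. Its top is below an entry still in $Q$. Entries present together concern disjoint sets of outcomes and so have distinct times. That entry therefore has time greater than $\theta$, and the top is not in $T_n$.

The calls thus correspond to the chains that meet $T_n$. Such a chain meets $T_n$ in an initial segment. The last node of the segment is a leaf of $T_n$, because either it has no child in $V$ or its earliest child is outside $T_n$. No other node of the segment is a leaf. Hence $\mathrm{Calls}_{\rm RA}=|\mathrm{leaves}(T_n)|$.

**Comparison with CARS.** The first arrival through a leaf $v$ of $T_n$ is $v\#$ or $\bot_v$, and CARS does not skip it. Distinct leaves give distinct arrivals, so $\mathrm{Calls}_{\rm RA}\le\mathrm{Calls}_{\rm CARS}$. CARS rejects each $\bot_v$ at most once, so

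$$\mathrm{Rej}_{\rm CARS}(n)\le|T_n|\le D\,|\mathrm{leaves}(T_n)|.$$

**The formulas.** A node $v$ is a leaf of $T_n$ exactly when $T_n$ avoids $\mathrm{ch}(v)$ but contains $v$. By (4), this has probability $\rho(\mathrm{ch}(v))^n-\rho_v^n$.

Leaves that are not idle give distinct outputs, so there are at most $n$ of them. A node $v$ is an idle leaf exactly when it has been visited by time $\theta$ and all those visits were $\bot_v$. Apply (3) to the outcomes through $v$ other than $\bot_v$. None of them has arrived with probability $\sigma_v^n$. Subtracting the probability $\rho_v^n$ of no visit gives the second formula.

Finally, put $c=Z-Z(v)$. If $c=0$, then $\sigma_v=\rho_v=0$. Otherwise $x\mapsto(c/(c+x))^n$ is convex on $[0,P(v)]$, and evaluating it at $(1-b_v)P(v)$ gives $\sigma_v^n\le b_v+(1-b_v)\rho_v^n$. ∎

### A.2 Theorem 4.1: the upper bound

Put $\lambda=1+1/n$. Let $\Gamma$ have the Gamma distribution with shape $n$ and rate $1$. Then $h(x)=\mathbb E[1-e^{-x\Gamma}]$ for all $x\in[0,\infty]$.

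**Lemma A.1** (Gamma comparison). *Let $x_1,\dots,x_k\in(0,\infty]$ with $k\ge1$. Put $\varphi(t)=\sum_i(1-e^{-x_it})$ for $t>0$, and $m=\sum_ih(x_i)$. Then*

$$\mathbb E\,\varphi(\Gamma)^2\le\lambda m^2,\qquad \mathbb E\,e^{-p\varphi(\Gamma)}\le\frac1{1+pm}\quad(p\ge0).$$

*Proof.* Let $U=\varphi/m$. The function $U$ is bounded and nondecreasing, and $U(t)/t$ is continuous and nonincreasing. Also $\mathbb E\,U(\Gamma)=1=\mathbb E\,\Gamma/n$. So there is $t_0>0$ such that $t/n-U(t)$ is nonpositive for $t\le t_0$ and nonnegative for $t\ge t_0$. For a convex differentiable function $\Phi$ on $\mathbb R$,

$$\Phi(t/n)-\Phi(U(t))\ \ge\ \Phi'(U(t))\,\big(t/n-U(t)\big)\ \ge\ \Phi'(U(t_0))\,\big(t/n-U(t)\big).$$

Taking expectations gives $\mathbb E\,\Phi(U(\Gamma))\le\mathbb E\,\Phi(\Gamma/n)$. For $\Phi(z)=z^2$ the right side is $\lambda$. For $\Phi(z)=e^{-pmz}$ it is $(1+pm/n)^{-n}\le1/(1+pm)$. ∎

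The first bound and the Cauchy–Schwarz inequality give, for $x,x'\in[0,\infty]$,

$$h(x)+h(x')-h(x+x')=\mathbb E\big[(1-e^{-x\Gamma})(1-e^{-x'\Gamma})\big]\le\lambda\,h(x)\,h(x').\tag{5}$$

We sum these overlaps over the tree using the increasing function

$$\Psi(x)=\begin{cases}\lambda x^2/2&\text{if }0\le x\le1,\\ (1+\lambda/2)\,x-1&\text{if }x\ge1.\end{cases}$$

**Lemma A.2** (Merging). *For $\alpha,\beta\ge0$,*

$$\Psi(\alpha+\beta)-\Psi(\alpha)-\Psi(\beta)\ge\min\{\lambda\alpha\beta,\ \alpha,\ \beta,\ 1\}.$$

*Proof.* Assume $\alpha\ge\beta$. Put $s=\alpha+\beta$, and let $G$ be the left side.

- If $s\le1$, then $G=\lambda\alpha\beta$.
- If $\alpha\le1<s$ and $\lambda s\le2$, then $G-\lambda\alpha\beta=(s-1)(1-\lambda s/2)\ge0$.
- If $\alpha\le1<s$ and $\lambda s>2$, then
$$G-\beta=\tfrac\lambda2\big[\alpha(1-\alpha)+\beta(1-\beta)\big]-(1-\alpha)\ge(1-\alpha)(\lambda s/2-1)\ge0.$$
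- If $\beta\le1<\alpha$, then $G=\beta+\frac\lambda2\beta(1-\beta)\ge\beta$.
- If $\beta>1$, then $G=1$. ∎

**Proof of the upper bound.** Let $f(v)$ be the largest $r$-weight of an antichain below $v$. Then

$$f(v)=\max\Big\{r_v,\ \sum_{c\in\mathrm{ch}(v)}f(c)\Big\},\qquad f(\varepsilon)=M.$$

Let $\kappa_v=\mathbb E\,(|T_n\cap\mathrm{ch}(v)|-1)_+$. Counting the edges of the nonempty rooted tree $T_n$ gives

$$\mathbb E\,|\mathrm{leaves}(T_n)|=1+\sum_v\kappa_v.\tag{6}$$

List the children of $v$ as $c_1,\dots,c_k$. Put $S_i=\{c_1,\dots,c_i\}$ and $s_i=\sum_{j\le i}f(c_j)$. Then $\kappa_v=\sum_{i=2}^kq_i$, where

$$q_i=\Pr[T_n\cap S_{i-1}\ne\emptyset,\ c_i\in T_n]=h(\xi(S_{i-1}))+h(\xi(c_i))-h(\xi(S_i)).$$

The two events in $q_i$ have probabilities at most $s_{i-1}$ and $f(c_i)$. The definition of $\xi$ gives $\xi(S_i)\ge\xi(S_{i-1})+\xi(c_i)$, since the numerators add and the denominator can only decrease. By (5) and Lemma A.2,

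$$q_i\le\min\{\lambda s_{i-1}f(c_i),\ s_{i-1},\ f(c_i),\ 1\}\le\Psi(s_i)-\Psi(s_{i-1})-\Psi(f(c_i)).$$

Summing over $i$ and using $s_k\le f(v)$ yields

$$\kappa_v\le\Psi(f(v))-\sum_{c\in\mathrm{ch}(v)}\Psi(f(c)).$$

This also holds when $v$ has no children. The sum over $v$ telescopes to $\Psi(M)$. Since $M\ge1$, (6) is at most $1+\Psi(M)=(1+\lambda/2)M=(\frac32+\frac1{2n})M$. ∎

### A.3 Theorem 4.1: the lower bound

Suppose two LMs differ only at nodes below an antichain $S$. Run a sampler on both with the same randomness. The runs agree until a distribution at $S$ is read. So the event $\{T_A\cap S=\emptyset,\ Y=y\}$ has the same probability under both LMs, for every $y$. We use two changes of this kind.

**Masking.** At every node below $S$, remove the bad tokens and renormalize. Valid sequences that avoid $S$ keep their probabilities, and the valid mass becomes $Z+B(S)$.

**Suppressing.** Let $F\subsetneq\mathcal L$ consist of sequences that pass through $S$. At each node $u$ below $S$, use the uniform distribution on $\Sigma\cup\{\#\}$, unless $u\#\in F$. In that case give $\#$ probability $\eta$ and spread the rest evenly over $\Sigma$. As $\eta\downarrow0$, the mass of $F$ tends to $0$, while that of $\mathcal L\setminus F$ has a positive limit. So the target probability of an output in $F$ tends to $0$. Hence, under the original LM, every $\delta$-accurate sampler satisfies

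$$\Pr[T_A\cap S=\emptyset,\ \text{some }Y_i\in F]\le\delta.\tag{7}$$

**Lemma A.3** (Unseen antichains; cf. Zhang, 2026, Lemma 1). *For every $\delta$-accurate sampler $A$ and every antichain $S$,*

$$\Pr[T_A\cap S=\emptyset]\le\rho(S)^n+2\delta.$$

*Proof.* Suppose some valid sequence avoids $S$. Let $F$ be the set of valid sequences through $S$. By masking, the probability that $T_A$ avoids $S$ and no $Y_i$ lies in $F$ is at most $\rho(S)^n+\delta$. Adding (7) gives the claim. If every valid sequence passes through $S$, split $\mathcal L$ into two nonempty parts and apply (7) to each. ∎

**Proof of the lower bound.** Let $S$ attain $M$. If $\delta=0$, apply Lemma A.3 to each node of $S$ and use (2).

If $\delta>0$, put $s=\sqrt{2\delta}\in(0,1)$ and $\mu=s/(1-s)$. Suppose first that $M<\mu$. Lemma A.3 at the root gives

$$\mathbb E\,\mathrm{Calls}_A\ge1-s^2\ge s(1-s)=\mu(1-s)^2>M(1-s)^2.$$

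Now suppose $M\ge\mu$. To pay the error $2\delta$ only once, we apply the lemma to a random subset. Form $S'$ by keeping each node of $S$ independently with probability $p=\mu/M$, independently of the run. Since $\xi(S')\ge\sum_{v\in S'}\xi(v)$,

$$\rho(S')^n\le\mathbb E_\Gamma\prod_{v\in S'}e^{-\xi(v)\Gamma}.$$

Average over $S'$, and apply Lemma A.1 to the numbers $\xi(v)$ for $v\in S$, for which $m=M$:

$$\mathbb E\,\rho(S')^n\le\mathbb E\prod_{v\in S}\big(1-p\,(1-e^{-\xi(v)\Gamma})\big)\le\mathbb E\,e^{-p\varphi(\Gamma)}\le\frac1{1+\mu}=1-s.$$

By (2) and Lemma A.3,

$$p\,\mathbb E\,\mathrm{Calls}_A\ \ge\ \mathbb E\,|T_A\cap S'|\ \ge\ \Pr[T_A\cap S'\ne\emptyset]\ \ge\ s-s^2.$$

Dividing by $p$ gives $\mathbb E\,\mathrm{Calls}_A\ge M(1-s)^2$. ∎

### A.4 Theorem 4.2

**Lower bound.** Let $A$ be exact, and fix $y$ and $v$. If some $y_i$ passes through $v$, then (7) with $S=\{v\}$ and $F=\{y_i\}$ gives $\Pr[v\notin T_A,\ Y=y]=0$. Otherwise, masking below $v$ gives

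$$\Pr[v\notin T_A,\ Y=y]\le\prod_{i=1}^n\frac{P(y_i)}{Z+B(v)}=\pi(y)\,(1-r_v^y).$$

In both cases $\Pr[v\in T_A\mid Y=y]\ge r_v^y$. By (2), $\mathbb E[\mathrm{Calls}_A\mid Y=y]\ge W(y)$.

For the converse we need a random trie with few leaves that is unlikely to miss any antichain.

**Lemma A.4** (Rounding). *Give the nodes of $V$ weights $w_v\in[0,1]$, and let $W$ be the largest weight of an antichain. There is a random set $X$ of leaves of $V$ with $\mathbb E|X|=W$ such that the union $T$ of the paths from the root to $X$ satisfies*

$$\Pr[T\cap S=\emptyset]\le\prod_{v\in S}(1-w_v)\quad\text{for every antichain }S.$$

*Proof.* We assign values $z_i$ to the leaves, and write $z(v)$ for their sum below $v$. Start from zero and process the nodes with children before parents. Whenever $z(v)<w_v$, add the deficit to one leaf below $v$. That leaf's value is then at most $w_v\le1$. By induction, just after $v$ is processed, $z(v)$ is the largest weight of an antichain below $v$. At the end, $z(\varepsilon)=W$ and $z(v)\ge w_v$ for all $v$.

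Process the nodes again in the same order. While the current node $u$ has two leaves $i,j$ below it with values in $(0,1)$, replace these values by $z_i+\Delta$ and $z_j-\Delta$. Here $\Delta$ has mean zero and takes the two extreme values that keep both numbers in $[0,1]$. At least one of the two becomes an integer and is never changed again. After the root, round the remaining fractional value, if there is one, to $0$ or $1$ without changing its mean. Let $X=\{i:z_i=1\}$. Then $\mathbb E|X|=W$.

Fix $S$ and follow the product $\Pi=\prod_{v\in S}(1-z(v))_+$ through the rounding. A step at $u$ can change the factor of $v$ only if exactly one of the two leaves, say $i$, is below $v$. Then $v$ is a proper descendant of $u$ and has already been processed. So $i$ is the only fractional leaf below $v$, and the factor either stays $0$ or equals $1-z_i$ both before and after the step.

Hence, during a step, $\Pi$ is a nonnegative constant times one of $1$, $1-z_i$, $1-z_j$ and $(1-z_i)(1-z_j)$. The first three keep their means, and the mean of the last falls by $\mathbb E\Delta^2$. The final rounding also keeps the mean of $\Pi$. Initially $\Pi\le\prod_{v\in S}(1-w_v)$, and at the end $\Pi=\mathbf 1[T\cap S=\emptyset]$. ∎

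**Attainment.** Fix the LM $P$. The following sampler is run on an arbitrary unknown LM $P'$, with valid mass $Z'$ and target $\pi'$.

The sampler draws $y\sim\pi$ without any calls. It applies Lemma A.4 to the weights $r^y$ to obtain $X$ and $T$, and reads $T$ with one call per leaf in $X$. If all the distributions read agree with $P$, it outputs $y$. Otherwise it reads all of $V$ and makes the correction described below.

Let $S$ be the antichain of minimal nodes of $V$ at which $P'$ and $P$ differ. No difference is found exactly when $T\cap S=\emptyset$. Let $\nu(y)$ be the probability of drawing $y$ and finding no difference. We claim that $\nu(y)\le\pi'(y)$.

If some $y_i$ passes through $S$, then some node of $S$ has weight $1$, and Lemma A.4 gives $\nu(y)=0$. Otherwise $P'(y_i)=P(y_i)$ for all $i$. Also $Z'\le Z-Z(S)+P(S)=Z+B(S)$. Therefore

$$\nu(y)\le\pi(y)\prod_{v\in S}\Big(1+\frac{B(v)}Z\Big)^{-n}\le\pi(y)\Big(1+\frac{B(S)}Z\Big)^{-n}=\prod_{i=1}^n\frac{P'(y_i)}{Z+B(S)}\le\pi'(y).$$

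A difference is found with probability $1-\sum_y\nu(y)$. After reading all of $V$, the sampler knows $S$, $\nu$ and $\pi'$. It then draws its output from the normalization of $\pi'-\nu$. The overall output law is $\pi'$, so the sampler is exact. On $P'=P$ it never finds a difference, and it makes $\mathbb E_{Y\sim\pi}W(Y)$ calls on average. ∎

### A.5 The hard instances

**Proposition 5.1.** Let $\Sigma=\{a_1,\dots,a_K\}$ and $\mathcal L=\{a_i\,a_1^{D-2}\#:1\le i\le K\}$. The tree $V$ has $K$ leaves and $1+K(D-1)$ nodes, so $\mathrm{Calls}_{\rm RA}\le K$. Set $b_v=1-\eta$ at every node, and split the root's remaining mass evenly over $\Sigma$. Then $Z=\eta^D$ and $P(v)\ge\eta^{D-1}/K$, so $\rho_v\le Z/P(v)\le K\eta$. By (1), for $\eta<1/K$ and every $n$,

$$\mathbb E\,\mathrm{Rej}_{\rm CARS}(n)\ge(1-\eta)(1-K\eta)\big(1+K(D-1)\big).$$

This exceeds $K(D-1)$ for small $\eta$. ∎

The next two constructions let a parameter $\eta$ tend to $0$ while $Z$ stays bounded away from $0$. The quantities $\rho(S)$ and the formulas of Theorems 3.1 and 4.2 are continuous in this limit.

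**Proposition 5.2(a).** Let $\Sigma=\{0,1\}$ and $\mathcal L=\{\#\}\cup\{0,1\}^m\#$, so that $V$ is the complete binary tree of depth $m$. Put $x_j=h^{-1}(2^{-j})$ for $1\le j\le m$. Since $h$ is concave and $h(0)=0$, we have $x_j\ge2x_{j+1}$.

Give the sequence $\#$ mass $\zeta=1/(1+2x_1)$, and give each node of depth $j\ge1$ mass $\zeta x_j$. At depths $1,\dots,m-1$, the surplus goes to the bad token $\#$. At depth $m$, the token $\#$ has conditional probability $\eta$.

As $\eta\to0$, we have $Z\to\zeta$, and $\pi$ concentrates on $y=(\#,\dots,\#)$. The weights $r^y_v$ at depth $j$ tend to $2^{-j}$, so $\mathrm{OPT}\to1$. By (6), the identity in (5), and Jensen's inequality,

$$\mathbb E\,\mathrm{Calls}_{\rm RA}\to1+\sum_{j=1}^m2^{j-1}\big(2h(x_j)-h(2x_j)\big)\ \ge\ 1+\sum_{j=1}^m2^{j-1}4^{-j}=\frac32-2^{-m-1}.$$

Letting $m\to\infty$ proves the claim. ∎

**Proposition 5.2(b).** Let $t\in(0,1)$ solve $t(1+t/n)^n=1$. Then $h(t/n)=1-t$. Also $te^t\ge1$, so $t>0.567$. Put $t_m=m\,h(t/(nm))$. We have $t_m\le t$ and $t_m\to t$, so we may fix $m\ge2$ with $t_m>0.565$.

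Let $\Sigma=\{1,\dots,m\}$ and $\mathcal L=\{\#\}\cup\{a\,i\,\#:a\in\{1,2\},\ i\in\Sigma\}$. For $a\in\{1,2\}$, define the LM $P^a$ as follows.

- At the root, $\#$ has mass $\zeta=1/(1+2t/n)$, and the tokens $1$ and $2$ each have mass $\zeta t/n$.
- At node $a$, the next token is uniform on $\Sigma$.
- At the other node of depth one, $\Sigma$ shares probability $\eta$ evenly and the rest goes to the bad token $\#$.
- At depth two, $\#$ has probability $\eta$.

As $\eta\to0$, $\pi$ again concentrates on $y=(\#,\dots,\#)$. In the limit, the root has weight $r^y_\varepsilon=1$ and each node of depth one has weight $1-t$. The children of $a$ have total weight $t_m$, and the other nodes of depth two have weight $0$. So, for both LMs,

$$\mathrm{OPT}\to\max\big\{1,\ \max\{1-t,\,t_m\}+1-t\big\}=1.$$

An exact sampler makes at least one call almost surely, by Lemma A.3 at the root. The two LMs agree at the root, so the first token of the first call has the same law under both. Choose $a$ such that this call enters node $a$ with probability at most $\frac12$. On every run,

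$$\mathrm{Calls}_A\ge\mathbf 1[\text{the first call does not enter }a]+|T_A\cap\mathrm{ch}(a)|.$$

By Lemma A.3, the expectation under $P^a$ is at least $\frac12+\sum_{c\in\mathrm{ch}(a)}r_c$. This bound does not depend on the sampler or on $a$, and it tends to $\frac12+t_m>1.065$. A small enough $\eta$ proves the claim. ∎
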